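# ComplexDICE: Off-Policy Confidence Intervals and a Wilks Theorem without Regularity Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the calibration of likelihood-based confidence intervals for behavior-agnostic off-policy evaluation. A radius with one degree of freedom gives short intervals but relies on regularity. We show that, with real weights, uniform validity requires a radius proportional to the number of features. We remove this trade-off with *ComplexDICE*, which reweights the data by complex numbers. The method rests on a general theorem: once a Gaussian observation is given an independent imaginary part, linear hypotheses are least favorable among all analytic hypotheses of the same codimension. Essentially the classical chi-square critical value is then valid in every dimension, at every singularity and under arbitrarily weak identification. For policy evaluation with linear classes, we obtain finite-sample coverage whenever either the value function or the density ratio is realizable, with no assumption of uniqueness or invertibility. The interval attains the classical length when the influence function is stable, including in problems where the coverage of the real-weighted interval tends to zero.

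## 1 Introduction

A policy should not be deployed on the strength of a point estimate. When the only evidence is a log of transitions from unknown behavior policies, one wants an interval for its value that is both trustworthy and short. CoinDICE (Dai et al., 2020) builds such an interval by reweighting the data within a divergence ball and recording the resulting values of a Lagrangian. It comes with two calibrations. A $\chi^2_1$ radius is asymptotically correct in regular problems with a unique saddle point. The finite-sample guarantee instead needs a radius of order $\log n$ times the dimension of the function classes.

This gap reflects a general difficulty in statistics. Wilks' theorem counts only the restrictions being tested, but it requires the null hypothesis to be nearly flat at the scale of the noise. Flatness fails at singularities, under weak identification, and when many small curvatures accumulate. Off-policy data invite these failures, because they often say little about some directions in feature space. The standard protection is to pay for every nuisance parameter.

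In this work, we show that this payment can be avoided for every hypothesis given by polynomial or entire equations. We add an imaginary copy of the noise to the estimate and measure its distance to the *complex* solutions of the equations. The resulting statistic has an upper tail no heavier than in the flat case, whatever the dimension or geometry (Theorem 2). Applied to CoinDICE, this amounts to moving the center of the ball from the weights $1/n$ to $(1\pm i)/n$. We prove finite-sample coverage, with the dimension entering only through a slack of order $1/n$ up to logarithms (Theorem 3). We also show that no first-order length is lost in stable problems (Theorem 4), and that real weights cannot give these guarantees (Theorem 6).

## 2 Preliminaries

Consider a Markov decision process with bounded rewards, discount $\gamma\in(0,1)$ and initial distribution $\mu_0$. A target policy $\pi$ has action-value function $Q^\pi$, normalized occupancy $d^\pi$ and value $\rho_\pi=(1-\gamma)\mathbb E_{\mu_0\pi}Q^\pi$. As in Dai et al. (2020), we observe $n$ i.i.d. tuples $x=(s_0,a_0,s,a,r,s',a')$. Here $(s_0,a_0)\sim\mu_0\pi$, the pair $(s,a)$ has an unknown law $d^{\mathcal D}$, $(r,s')$ is drawn from the environment, and $a'\sim\pi(s')$. We write $\tau^\pi=d^\pi/d^{\mathcal D}$ when this ratio exists, and take $n\ge4$ even.

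Let $\phi,\psi$ be bounded feature maps into $\mathbb R^p$. For $Q=\beta^\top\phi$ and $\tau=\lambda^\top\psi$, the Lagrangian of the $Q$-LP is the expectation of

$$
(1-\gamma)Q(s_0,a_0)+\tau(s,a)\big(r+\gamma Q(s',a')-Q(s,a)\big)=(1,\lambda)^\top Y(x)\,(1,\beta),
$$

where

$$
Y(x)=\begin{pmatrix}0&(1-\gamma)\phi(s_0,a_0)^\top\\ r\,\psi(s,a)&\psi(s,a)\big(\gamma\phi(s',a')-\phi(s,a)\big)^\top\end{pmatrix}.
$$

We impose no sign or norm constraints on $\lambda,\beta$. Put $M=\mathbb EY(x)$ and $M_w=\sum_jw_jY(x_j)$. For a real or complex matrix $N=\begin{pmatrix}N_{00}&c^\top\\ b&-B\end{pmatrix}$ with $B$ invertible, the stationary point and its value are

$$
\beta_N=B^{-1}b,\qquad \lambda_N=B^{-\top}c,\qquad V(N)=N_{00}+c^\top B^{-1}b .
$$

With these classes and the $\chi^2$-divergence, the CoinDICE interval consists of the values $V(M_w)$ over probability vectors $w$ with $\sum_j(nw_j-1)^2\le\xi$.

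We write $|\cdot|$ for the Euclidean or Frobenius norm. For $\eta\in(0,1]$, define

$$
|h|_\eta^2=|\operatorname{Re}h|^2+\eta|\operatorname{Im}h|^2,\qquad G_{k,\eta}(\xi)=\mathbb P\big(\chi^2_k+\eta\tilde\chi^2_k>\xi\big),
$$

where the two chi-square variables are independent. Throughout, $W\in\mathbb C^d$ has independent $N(0,I_d)$ real and imaginary parts.

A closed set $Z\subset\mathbb C^d$ is *analytic* if it is locally the common zero set of finitely many holomorphic functions. It has *codimension at most $k$* if its complex dimension is at least $d-k$ at each of its points. Examples are the common zeros of any $k$ entire functions, and any irreducible algebraic variety of codimension $k$. Singular points are allowed.

## 3 ComplexDICE

We first express the policy value through a single polynomial equation, and then show how to test any such equation.

### 3.1 Function Space Embedding as an Algebraic Hypothesis

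Let $E_0$ be the matrix with a one in the upper left corner and zeros elsewhere.

**Lemma 1.** *If $Q^\pi\in\operatorname{span}\phi$ or $\tau^\pi\in\operatorname{span}\psi$, then $\det(M-\rho_\pi E_0)=0$.*

*Proof.* If $Q^\pi=\beta^\top\phi$, the Bellman equation gives $M(1,\beta)=(\rho_\pi,0)$. If $\tau^\pi=\lambda^\top\psi$, the flow equation gives $(1,\lambda)^\top M=(\rho_\pi,0)^\top$. ∎

Thus a candidate value places a mean vector on a variety of codimension one. Other non-regular problems have the same form.

**Example (Weak instruments):** In linear instrumental variable regression with $q$ instruments and $m<q$ nuisance coefficients, a hypothesis on the remaining coefficients implies that a $q\times(m+1)$ moment matrix has rank at most $m$. This variety has codimension $q-m$.

**Example (Singular models):** A hypothesis on a product of regression coefficients, or on a tetrad of covariances, implies one polynomial equation in the first and second moments.

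### 3.2 Off-policy Confidence Interval Estimation

Let $w^\circ_j=(1+i)/n$ for $j\le n/2$ and $w_j^\circ=(1-i)/n$ otherwise. Define

$$
\mathcal K=\Big\{w\in\mathbb C^n:\ \sum_jw_j=1,\ \ |nw-nw^\circ|_\eta^2\le\xi\Big\}.
$$

For a slack $\kappa\ge0$, the ComplexDICE confidence set is

$$
C_n=\big\{\rho\in\mathbb R:\ \sigma_{\min}(M_w-\rho E_0)\le\kappa\ \text{ for some }w\in\mathcal K\big\},
$$

and its convex hull is the reported interval. Here $\sigma_{\min}$ is the smallest singular value.

The real part of $M_{w^\circ}$ is the sample mean. Its imaginary part has mean zero, has the same covariance as the real part, and is uncorrelated with it. Our main theorem describes the Gaussian form of this experiment.

**Theorem 2 (Flat hypotheses are least favorable).** *Let $Z\subset\mathbb C^d$ be analytic of codimension at most $k$, with $k\ge1$, and let $\theta\in Z$. For every $\eta\in(0,1]$ and $\xi\ge(1+\eta)(k+2)$,*

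$$
\mathbb P\Big(\min_{z\in Z}|\theta+W-z|_\eta^2>\xi\Big)\le G_{k,\eta}(\xi).
$$

*Equality holds when $Z$ is defined by $k$ independent real affine equations.*

The proof is in Appendix A. A statistician who observes $X\sim N(\theta,I_d)$ obtains $\theta+W$ by adding simulated imaginary noise. The critical value depends on neither $d$ nor $Z$, and it tends to the $\chi^2_k$ quantile as $\eta\to0$. For $k=1$ and $\eta=0.05$, the 95% value is about $3.89$, against Wilks' $3.84$.

To see the effect, take the equation $\sum_jz_j^2=0$ at $\theta=0$. Its only real solution is the origin, so the likelihood ratio statistic is $\chi^2_d$. Its complex solutions pass within distance $O(1)$ of a typical $W$. The reason is that $\mathbb E WW^\top=0$, so curvature creates no drift away from a complex variety.

**Remark (Relation to Klartag's theorem):** For $\eta=1$ and $Z$ the zero set of a holomorphic map into $\mathbb C^k$, the inequality is due to Klartag (2018). That case gives $2k$ degrees of freedom. The weighted norm recovers $k$, and general analytic sets are needed for rank conditions. We use Klartag's idea of reducing to low-rank Gaussians centered on $Z$, and replace his stochastic localization by a maximum principle.

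**Remark (Computation):** For a fixed $\rho$ and a fixed approximate null vector, the search over $w$ is convex. The outer search is nonconvex, as it is for CoinDICE, and we make no claim about its worst-case cost.

## 4 Finite-sample Analysis

Theorem 2 concerns a distance, so it transfers to non-Gaussian data through a coupling whose error does not depend on the hypothesis.

**Theorem 3 (Finite-sample coverage).** *Let $Y_1,\dots,Y_n\in\mathbb R^d$ be i.i.d. with $|Y_j|\le R$. Suppose that their mean lies in an analytic set $Z$ of codimension at most $k$. Let $\xi\ge(1+\eta)(k+2)$, $\delta\in(0,1)$, and*

$$
\kappa=\frac{R\sqrt d}{n\sqrt\delta}\Big(20(1+\log n)+4\sqrt{\xi/\eta}\Big).\tag{1}
$$

*With probability at least $1-G_{k,\eta}(\xi)-\delta$, some $w\in\mathcal K$ satisfies $\operatorname{dist}(\sum_jw_jY_j,Z)\le\kappa$.*

*In particular, take $d=(p+1)^2$ and $k=1$, and suppose $|Y(x)|\le R$. If $Q^\pi\in\operatorname{span}\phi$ or $\tau^\pi\in\operatorname{span}\psi$, then*

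$$
\mathbb P(\rho_\pi\in C_n)\ge1-G_{1,\eta}(\xi)-\delta .
$$

The proof is in Appendix B. The covariance may be singular, the saddle point need not be unique, and the value need not be identified. In the instrumental variable example, the theorem gives a subvector test with essentially $q-m$ degrees of freedom for bounded data with arbitrary heteroskedasticity.

For a level $\alpha\le0.08$, one may take $\eta=1/\log n$ and $\delta=\alpha/\log n$. Let $\xi$ be the least number that is at least $3(1+\eta)$ and satisfies $G_{1,\eta}(\xi)\le\alpha-\delta$. Coverage is then at least $1-\alpha$ for every $n$, and $\xi\to\chi^2_{1,1-\alpha}$.

We next bound the length. Let $\Sigma$ be the covariance of $Y(x)$, viewed as a vector, and put

$$
\ell_N(x)=(1,\lambda_N)^\top Y(x)(1,\beta_N),\qquad \sigma=\operatorname{sd}(\ell_M),\qquad \hat\rho=\frac1n\sum_j\ell_M(x_j),
$$

where $\operatorname{sd}(f)^2=\mathbb E|f-\mathbb Ef|^2$. The oracle estimator $\hat\rho$ uses the population saddle point. In what follows, the problem and the parameters may vary with $n$. A set is *circled* if it is invariant under multiplication by $e^{it}$ for all real $t$.

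**Assumption 1 (Stable influence function).** We have $\sigma>0$. There are open, convex, circled sets $D$ of complex matrices, and numbers $\zeta$ with $\zeta\sqrt{\xi/\eta}\to0$, such that:

- (a) $\mathbb P(\Sigma^{1/2}W/\sqrt n\in D/2)\to1$, and $D/2$ contains $\Sigma^{1/2}h/\sqrt n+e$ whenever $|h|^2\le\xi/\eta$ and $|e|\le2\kappa$.
- (b) For all $N\in M+D$, the block $B$ is invertible, $\operatorname{sd}(\ell_N-\ell_M)\le\zeta\sigma$, and $\kappa\,|(1,\lambda_N)|\,|(1,\beta_N)|\le\zeta\sigma/\sqrt n$.

This asks that the slack be negligible and that the influence function be consistent under perturbations as large as the noise. For fixed $\eta$ and $\xi$, no rate of consistency is required.

**Theorem 4 (Length).** *Use the parameters of Theorem 3 with $\delta\to0$. Under Assumption 1,*

$$
C_n\subset\Big[\hat\rho-\big(\sqrt\xi+o_P(1)\big)\frac{\sigma}{\sqrt n},\ \ \hat\rho+\big(\sqrt\xi+o_P(1)\big)\frac{\sigma}{\sqrt n}\Big].
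$$

For a fixed problem with $B$ invertible and $\sigma>0$, Assumption 1 holds with the parameter choices above, $D$ the ball of radius $n^{-1/4}$, and $\zeta=O(n^{-1/4})$. The displayed interval is then the first-order form of the asymptotic CoinDICE interval.

The method also retains power where the influence function vanishes. We state this in the Gaussian model.

**Proposition 5 (Length at singular points).** *Let $f$ be a real polynomial of degree $m$. Let $\hat f$ be the minimum-variance unbiased estimator of $f(\theta)$ from $X\sim N(\theta,I_d)$. The confidence set $C=\mathbb R\cap\{f(\theta+W+h):|h|^2_\eta\le\xi\}$ satisfies, for all $d$ and $\theta$,*

$$
\mathbb E\sup_{\rho\in C}|\rho-f(\theta)|^2\le(4+2\xi/\eta)^m\operatorname{Var}_\theta(\hat f).
$$

The supremum over an empty set is taken to be zero. Both results are proved in Appendix C.

## 5 Real vs. Complex Weights

One might hope that a better analysis would justify a small radius for real weights. It cannot, even for on-policy data.

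**Theorem 6 (Real weights need the full dimension).** *There are constants $K_0,c_0>0$ with the following property. Let $p=\lfloor n^{1/5}\rfloor$ and $K_0\le K=o(\sqrt p)$. There is a sequence of problems with $\gamma=1/2$ and $|r|\le1$ in which*

$$
\tau^\pi\equiv1\in\operatorname{span}\psi,\qquad Q^\pi\in\operatorname{span}\phi,\qquad B=K\sqrt{p/n}\,I_p,
$$

*and the following statements hold.*

1. *For any radius $\xi\le c_0p/K^2$, the real-weighted interval contains $\rho_\pi$ with probability tending to zero.*
2. *If $K\to\infty$, Assumption 1 holds for bounded $\xi$, with $\eta=\max(K^{-1/2},1/\log n)$ and $\delta=\alpha/\log n$.*

The proof is in Appendix D. With $K=K_0$, real weights need a radius of order $p$. With $K\to\infty$, the usual CoinDICE interval has vanishing coverage. On the same data, ComplexDICE is valid for every $n$ and is asymptotically no longer than the oracle interval.

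## 6 Related Work

Finite-sample off-policy intervals have mostly been built from concentration inequalities (Thomas et al., 2015; Feng et al., 2021; Zanette and Wainwright, 2022). For linear classes, Amortila et al. (2026) give an error bound whose leading term is dimension-free. These results do not attain the Wilks constant. Efficient estimators are known under conditions such as nuisance rates or completeness (Kallus and Uehara, 2022; Uehara et al., 2021). In our results, regularity affects only the length of the interval.

Likelihood ratio statistics have nonstandard limits at singularities (Drton, 2009). Andrews and Mikusheva (2016) obtain uniformly valid critical values that grow with the curvature of the null. Bei and Navjeevan (2026) find degenerate settings in which the $\chi^2_1$ value remains valid, and use a two-step critical value in general. Guggenberger et al. (2012) justify $q-m$ degrees of freedom for weak instruments under homoskedasticity. Refined projection (Chaudhuri and Zivot, 2011) is efficient under strong identification, but starts from a confidence region for all nuisance parameters. Universal inference (Wasserman et al., 2020) needs no regularity but is conservative in regular models. Sturma et al. (2024) treat irregular polynomial constraints with incomplete U-statistics. We know of no earlier test with a sharp critical value that is valid over all analytic hypotheses in all dimensions.

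Our closest mathematical antecedent is Klartag (2018). Proving a localization statement by examining extremizers goes back to Fradelizi and Guédon (2004). Our comparison of quadratic forms follows the method of Bock et al. (1987) and Székely and Bakirov (2003). Stefanski (1989) used imaginary noise to remove bias from point estimates.

## 7 Conclusion

Complex reweighting makes the Wilks calibration valid for every analytic hypothesis. For off-policy evaluation, it gives a single interval with both finite-sample coverage and the length of asymptotic CoinDICE. Our policy evaluation results are limited to i.i.d. transitions and unconstrained linear classes. We have not optimized the slack (1) or run experiments, and efficient computation in the non-regular regime remains open.

# Appendix

## A Proof of the Gaussian Theorem

Translate so that $\theta=0\in Z$. We use two standard facts about analytic sets (Chirka, 1989).

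- (F1) If $Z$ has codimension at most $k$ and $L$ is a complex affine subspace, then $Z\cap L$ has dimension at least $\dim L-k$ at each of its points.
- (F2) If an analytic set has positive dimension at $z$, it contains the image of a nonconstant holomorphic map $c$ from a disc with $c(0)=z$. One obtains $c$ by cutting down to a curve and parametrizing a branch.

**Lemma 7 (Localization).** *Let $\Phi:\mathbb C^d\to\mathbb R$ be smooth and compactly supported. Then*

$$
\mathbb E\Phi(W)\le\sup\big\{\mathbb E\Phi(z+S^{1/2}W):\ z\in Z,\ 0\preceq S\preceq I,\ \operatorname{rank}S\le k\big\},
$$

*where $S$ ranges over Hermitian matrices.*

*Proof.* Fix $\epsilon>0$ and define

$$
u(z,S)=\mathbb E\Phi(z+S^{1/2}W),\qquad U(z,S)=u(z,S)-\epsilon\big(|z|^2+4\operatorname{tr}S\big).
$$

Since $u$ is bounded and continuous and $Z$ is closed, $U$ attains its maximum over $Z\times\{0\preceq S\preceq I\}$ at some $(z,S)$. We claim that $\operatorname{rank}S\le k$.

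Suppose not. By (F1) and (F2), the set $Z\cap(z+\operatorname{range}S)$ contains a holomorphic curve

$$
c(t)=z+t^mv+O(|t|^{m+1}),\qquad m\ge1,\quad 0\ne v\in\operatorname{range}S .
$$

For small $s>0$, the matrix $S'=S-\tfrac12s^{2m}vv^*$ satisfies $0\preceq S'\preceq I$. Let $\omega$ be uniform on the unit circle, and let $g$ be distributed as one coordinate of $W$. Put

$$
\Delta_1=c(s\omega)-z,\qquad \Delta_2=s^mgv/\sqrt2 .
$$

Both vectors satisfy $\mathbb E\Delta=0$ and $\mathbb E\Delta\Delta^\top=0$. For $\Delta_1$, this is the mean value property of holomorphic functions. Both also satisfy

$$
\mathbb E\Delta\Delta^*=s^{2m}vv^*+O(s^{2m+1}),\qquad \mathbb E|\Delta|^3=O(s^{3m}).
$$

Their real second moments therefore agree up to $O(s^{2m+1})$.

The derivatives of $u(\cdot,S')$ are bounded by those of $\Phi$, uniformly in $s$. Since $3m\ge2m+1$, Taylor's theorem gives

$$
\mathbb Eu(z+\Delta_1,S')=\mathbb Eu(z+\Delta_2,S')+O(s^{2m+1})=u(z,S)+O(s^{2m+1}).
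$$

The last step uses that $\Delta_2+S'^{1/2}W$, with independent summands, has the law of $S^{1/2}W$.

Next, $\mathbb E|z+\Delta_1|^2=|z|^2+s^{2m}|v|^2+O(s^{2m+1})$, while $4\operatorname{tr}S'=4\operatorname{tr}S-2s^{2m}|v|^2$. Hence

$$
\mathbb EU\big(c(s\omega),S'\big)=U(z,S)+\epsilon s^{2m}|v|^2+O(s^{2m+1}).
$$

For small $s$ this exceeds the maximum, which proves the claim.

Finally, $\mathbb E\Phi(W)-4\epsilon d=U(0,I)\le U(z,S)\le u(z,S)$. Let $\epsilon\to0$. ∎

**Lemma 8 (Low-rank tails).** *If $0\preceq S\preceq I$, $\operatorname{rank}S\le k$ and $\xi\ge(1+\eta)(k+2)$, then*

$$
\mathbb P\big(|S^{1/2}W|_\eta^2>\xi\big)\le G_{k,\eta}(\xi).
$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $L=\operatorname{range}S$. Since $S\preceq\Pi$, the vector $\Pi W$ is distributed as $S^{1/2}W$ plus an independent vector. By Anderson's inequality, shifting a centered Gaussian cannot increase the probability of a symmetric convex set. It therefore suffices to treat $S=\Pi$.

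View $L$ as a real Euclidean space. The quadratic form $|z|_\eta^2$ has eigenvalues in $[\eta,1]$ and satisfies $|z|_\eta^2+|iz|_\eta^2=(1+\eta)|z|^2$. Multiplication by $i$ is an isometry of $L$, so the eigenvalues form at most $k$ pairs, each with sum $1+\eta$. Adding pairs only increases the tail. It remains to bound the tail of

$$
T=\sum_{j=1}^k\big(b_jX_j^2+b_j'\tilde X_j^2\big),\qquad b_j'=1+\eta-b_j,\qquad \tfrac{1+\eta}2\le b_j\le1,
$$

where all $X_j,\tilde X_j$ are independent standard normals. We show that $\mathbb P(T>\xi)$ is nondecreasing in each $b=b_j$.

Let $\mathcal L(s)=\mathbb Ee^{-sT}$. Differentiating with $b'=1+\eta-b$ gives

$$
\partial_b\frac{\mathcal L(s)}s=2(b-b')\,s\,\frac{\mathcal L(s)}{(1+2bs)(1+2b's)}.
$$

The last fraction is the Laplace transform of the density $g$ of $T+b\chi^2_2+b'\tilde\chi_2^2$, with independent summands. Its characteristic function is $O(|t|^{-k-2})$, uniformly in $b$. Thus $g$ has a bounded continuous derivative and $g(0)=0$. Integrating in $b$ and using uniqueness of Laplace transforms, we obtain

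$$
\partial_b\,\mathbb P(T\le\xi)=2(b-b')\,g'(\xi).\tag{2}
$$

The density $g$ is a convolution of gamma densities, with shapes $\nu_l$ and scales $\varsigma_l$, say. Differentiating its Laplace transform shows that

$$
xg(x)=\int_0^xg(x-y)\sum_l\nu_le^{-y/\varsigma_l}\,dy .
$$

At a maximizer $x_0$ of $g$, this implies $x_0\le\sum_l\nu_l\varsigma_l=(1+\eta)(k+2)\le\xi$. Gamma convolutions are self-decomposable, and every self-decomposable law is unimodal (Yamazato, 1978). Hence $g'(\xi)\le0$.

By (2), the tail is largest when every $b_j=1$, in which case it equals $G_{k,\eta}(\xi)$. ∎

*Proof of Theorem 2.* The set $O=\{y:\min_{z\in Z}|y-z|_\eta^2>\xi\}$ is open. Let $0\le\Phi\le1$ be smooth with compact support in $O$. For $z\in Z$ we have $\Phi(z+h)\le\mathbf 1\{|h|_\eta^2>\xi\}$. Lemmas 7 and 8 then give $\mathbb E\Phi(W)\le G_{k,\eta}(\xi)$. Let $\Phi$ increase to $\mathbf 1_O$.

If $Z$ is defined by $k$ independent real affine equations, the real and imaginary parts are minimized separately. The statistic is then $\chi_k^2+\eta\tilde\chi_k^2$. ∎

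## B Proof of Finite-Sample Coverage

Let $\theta$ and $\Sigma$ be the mean and covariance of $Y_j$, and put $\Gamma=\Sigma^{1/2}W/\sqrt n$.

**Lemma 9 (Coupling).** *The data can be coupled with $W$ so that, with probability at least $1-\delta$, we have $|\sum_jw_j^\circ Y_j-\theta-\Gamma|\le\kappa$ and the sets*

$$
\Big\{\sum_jw_jY_j:w\in\mathcal K\Big\}\quad\text{and}\quad\Big\{\theta+\Gamma+\Sigma^{1/2}h/\sqrt n:\ |h|_\eta^2\le\xi\Big\}
$$

*are within Hausdorff distance $\kappa$.*

*Proof.* Let $\hat\Sigma$ be the sample covariance with divisor $n$. The centered $d\times n$ data matrix has a polar decomposition $\sqrt n\,\hat\Sigma^{1/2}O$. Here $O$ is a real contraction with $O\mathbf 1=0$ and $\hat\Sigma^{1/2}OO^\top=\hat\Sigma^{1/2}$. Real contractions do not increase $|\cdot|_\eta$, so the first set equals

$$
\Big\{\sum_jw^\circ_jY_j+\hat\Sigma^{1/2}h/\sqrt n:\ |h|_\eta^2\le\xi\Big\}.
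$$

Since $|h|^2\le|h|_\eta^2/\eta$, it suffices to show that, with probability at least $1-\delta$,

$$
\Big|\sum_jw_j^\circ Y_j-\theta-\Gamma\Big|+\sqrt{\frac{\xi}{\eta n}}\,\big|\hat\Sigma^{1/2}-\Sigma^{1/2}\big|\le\kappa.\tag{3}
$$

For the first term we use Zhai (2018, Theorem 1.1). It states that a normalized sum of $m$ i.i.d. centered vectors in $\mathbb R^d$, each of norm at most $R'$, is within quadratic Wasserstein distance $5R'\sqrt d(1+\log m)/\sqrt m$ of the Gaussian with the same covariance.

Apply this with $R'=2R$ to the normalized centered sums $S_1,S_2$ of the two halves of the sample. This couples them with $\Sigma^{1/2}X_1,\Sigma^{1/2}X_2$, where $X_1,X_2$ are independent standard normal vectors. We have

$$
\sqrt n\Big(\sum_jw_j^\circ Y_j-\theta\Big)=\frac{(1+i)S_1+(1-i)S_2}{\sqrt2},
$$

and $W=((1+i)X_1+(1-i)X_2)/\sqrt2$ has the required law. The first term of (3) therefore has $L^2$ norm at most $20R\sqrt d(1+\log n)/n$.

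For the second term, put $H=\hat\Sigma^{1/2}-\Sigma^{1/2}$, so that $\hat\Sigma-\Sigma=\hat\Sigma^{1/2}H+H\Sigma^{1/2}$. Let $u,v$ be eigenvectors of $\hat\Sigma^{1/2},\Sigma^{1/2}$ with eigenvalues $\hat s\ge0$ and $s>0$. Then

$$
u^\top Hv=\frac{u^\top(\hat\Sigma-\Sigma)v}{\hat s+s}.
$$

Also, $H$ vanishes on $\ker\Sigma$ almost surely. Summing over eigenbases gives $|H|\le|(\hat\Sigma-\Sigma)\Sigma^{-1/2}|$, where the inverse is a pseudoinverse.

Let $U_j=\Sigma^{-1/2}(Y_j-\theta)$, so that $\mathbb E|U_j|^2\le d$. The matrix $(\hat\Sigma-\Sigma)\Sigma^{-1/2}$ is the centered average of the $(Y_j-\theta)U_j^\top$, minus $(\bar Y-\theta)\bar U^\top$. Each of these two terms has $L^2$ norm at most $2R\sqrt{d/n}$.

The left side of (3) thus has $L^2$ norm at most $\kappa\sqrt\delta$, and Markov's inequality finishes the proof. ∎

*Proof of Theorem 3.* The set $Z'=\{z:\theta+\Sigma^{1/2}z/\sqrt n\in Z\}$ is analytic and contains $0$. Up to an affine isomorphism, it is the product of $\ker\Sigma$ with $Z\cap(\theta+\operatorname{range}\Sigma)$, both taken over $\mathbb C$. By (F1) it has codimension at most $k$.

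By Theorem 2, with probability at least $1-G_{k,\eta}(\xi)$ there is an $h$ with $|h|_\eta^2\le\xi$ and $W+h\in Z'$. Lemma 9 now gives the first claim.

For the second claim, take $Z=\{N:\det(N-\rho_\pi E_0)=0\}$, which contains $M$ by Lemma 1. By the Eckart–Young theorem, the distance from $M_w$ to $Z$ is $\sigma_{\min}(M_w-\rho_\pi E_0)$. ∎

## C Proofs for Interval Length

*Proof of Theorem 4.* The function $V$ is holomorphic on $M+D$, with derivative $dV_N(E)=(1,\lambda_N)^\top E(1,\beta_N)$. On the open, convex, circled set $D'=\{z:\Sigma^{1/2}z/\sqrt n\in D\}$, define

$$
F(z)=\frac{\sqrt n}{\sigma}\Big[V\big(M+\Sigma^{1/2}z/\sqrt n\big)-V(M)-dV_M\big(\Sigma^{1/2}z/\sqrt n\big)\Big].
$$

Then $F(0)=0$. Writing $N=M+\Sigma^{1/2}z/\sqrt n$, we have $|\nabla F(z)|=\operatorname{sd}(\ell_N-\ell_M)/\sigma\le\zeta$.

The law of $W$ given $W\in D'$ is invariant under multiplication by $e^{it}$. The mean value property therefore gives $\mathbb E[F(W)\mid W\in D']=0$. A standard Gaussian restricted to a convex set satisfies the Poincaré inequality with constant one (Brascamp and Lieb, 1976). Applying it to $\operatorname{Re}F$ and $\operatorname{Im}F$ yields

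$$
\mathbb E\big[|F(W)|^2\mid W\in D'\big]\le2\zeta^2.
$$

Work on the event of Lemma 9 intersected with $\{\Gamma\in D/2\}$, whose probability tends to one. If $\rho\in C_n$, then $\det(N-\rho E_0)=0$ for some

$$
N=M+\Gamma+\Sigma^{1/2}h/\sqrt n+e,\qquad |h|^2_\eta\le\xi,\quad |e|\le2\kappa .
$$

This $N$ lies in $M+D$. Since $\det(N-\rho E_0)=\det(-B)\,(V(N)-\rho)$, we get $\rho=V(N)$. By Assumption 1(b) and convexity,

$$
\Big|\rho-V(M)-dV_M(\Gamma)-dV_M\big(\Sigma^{1/2}h/\sqrt n\big)\Big|\le\frac\sigma{\sqrt n}\Big(|F(W)|+\zeta\sqrt{\xi/\eta}+2\zeta\Big).
$$

The right side is $o_P(\sigma/\sqrt n)$ and does not depend on $\rho$.

Now take real parts. Since $dV_M$ is real, the term in $h$ contributes at most $\sigma|\operatorname{Re}h|/\sqrt n\le\sigma\sqrt{\xi/n}$. Moreover, $V(M)=dV_M(M)$ and $\operatorname{Re}M_{w^\circ}$ is the sample mean. By Lemma 9, $V(M)+\operatorname{Re}dV_M(\Gamma)$ is therefore within $\zeta\sigma/\sqrt n$ of $\hat\rho$. ∎

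*Proof of Proposition 5.* Write $F(z)=f(\theta+z)-f(\theta)=\sum_{1\le|\nu|\le m}c_\nu z^\nu$. By completeness of the Gaussian family, $\hat f$ is the unique unbiased estimator, namely the average of $f(X+iX')$ over $X'\sim N(0,I_d)$. In terms of Hermite polynomials, $\hat f=f(\theta)+\sum_\nu c_\nu\mathrm{He}_\nu(X-\theta)$. Hence $\operatorname{Var}\hat f=\sum_\nu c_\nu^2\,\nu!$.

Let $W'$ be an independent copy of $W$. Its monomials are orthogonal, with $\mathbb E|W'^\nu|^2=2^{|\nu|}\nu!$. For any polynomial $P$ of degree at most $m$, Cauchy–Schwarz gives

$$
|P(h)|^2\le\mathbb E|P(W')|^2\sum_{l\le m}\frac{(|h|^2/2)^l}{l!}\le(1+|h|^2/2)^m\,\mathbb E|P(W')|^2 .
$$

Apply this to $P=F(W+\cdot)$ with $|h|^2\le\xi/\eta$. The claim follows from

$$
\mathbb E|F(W+W')|^2=\sum_\nu4^{|\nu|}c_\nu^2\,\nu!\le4^m\operatorname{Var}\hat f.\qquad∎
$$

## D Proof of the Lower Bound for Real Weights

**Construction.** Put $\varepsilon=K\sqrt{p/n}$, which tends to zero. There is one action. A state is a pair $(J,y)$, where $J\in\{\pm1\}^p$ has $J_1=1$ and $y\in\{\pm1\}$. Under both $\mu_0$ and $d^{\mathcal D}$, the other coordinates of $J$ are uniform, and $y$ is independent of $J$ with mean $\varepsilon$. The reward is $y$. A transition keeps $J$ and draws a fresh $y'$ with mean $\varepsilon$. The initial state $(J^0,y^0)$ is sampled independently.

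This law is stationary, so $\tau^\pi\equiv1$, $Q^\pi=y+\varepsilon$ and $\rho_\pi=\varepsilon$. Take $\psi=J$ and $\phi=(y+\varepsilon)J$. With $t=(y'-\varepsilon)/2$, the blocks of $Y(x)$ are

$$
c(x)=\tfrac12(y^0+\varepsilon)J^0,\qquad b(x)=yJ,\qquad B(x)=(y-t)JJ^\top .
$$

Their means are $\varepsilon e_1$, $\varepsilon e_1$ and $\varepsilon I$, so $\lambda_M=\beta_M=e_1$.

**Part 1.** Let $c_w,b_w,B_w,t_w$ be the $w$-averages of $c(x),b(x),B(x),tJ$, and put $v_w=c_w-b_w$. The matrix $B_w$ is symmetric and $B_we_1=b_w-t_w$. Whenever $B_w$ is invertible, it follows that

$$
V(M_w)=e_1^\top(c_w+t_w)+(t_w+v_w)^\top B_w^{-1}t_w.\tag{4}
$$

First take uniform weights, denoted by bars. Then $e_1^\top(\bar c+\bar t)=\varepsilon+O_P(n^{-1/2})$.

For i.i.d. centered pairs $(f_j,g_j)$ with norms $O(\sqrt p)$ and covariances $O(I)$, the variable $n\bar f^\top\bar g$ has mean $\mathbb Ef^\top g$ and variance $O(p+p^2/n)$. Since $t$ is centered and independent of the other variables,

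$$
|\bar t|^2=\big(\tfrac14+o_P(1)\big)\frac pn,\qquad |\bar v|^2=\big(\tfrac54+o_P(1)\big)\frac pn,\qquad \bar v^\top\bar t=o_P(p/n).
$$

For a unit vector $u$, the variable $(y-t)(u^\top J)^2$ has bounded subexponential norm. Bernstein's inequality and a $1/4$-net give $\|\bar B-\varepsilon I\|_{\rm op}\le C\sqrt{p/n}$ with probability tending to one. Here and below, $C$ is a universal constant.

Next, $\mathbb E(u^\top J)^4\le3$. The empirical fourth-moment tensors of $J$ and $J^0$ have mean squared Frobenius error at most $p^4/n\to0$. With probability tending to one, their empirical fourth moments are thus at most $4$ in every unit direction. By Cauchy–Schwarz, any real weights with $\sum_j(nw_j-1)^2\le\xi$ then move $\bar c,\bar b,\bar t$ by at most $C\sqrt{\xi/n}$. The same bound holds for $\bar B$ in operator norm.

Let $\xi\le c_0p/K^2$ with $c_0\le1$. For all such weights, $\|B_w/\varepsilon-I\|_{\rm op}\le C/K$, so $B_w$ is invertible if $K_0$ is large. For large $K_0$, with probability tending to one, the last term of (4) is at least

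$$
\frac p{n\varepsilon}\Big(\frac14-\frac CK-o_P(1)\Big)\ge\frac{\sqrt p}{8K\sqrt n}.
$$

Consequently, uniformly over the ball,

$$
\sqrt n\,\big(V(M_w)-\rho_\pi\big)\ge\Big(\frac18-C\sqrt{c_0}\Big)\frac{\sqrt p}K-O_P(1).
$$

For small $c_0$ the right side tends to infinity, which proves Part 1.

**Part 2.** The fourth-moment bound gives $\operatorname{sd}(u^\top Yv)\le C|u||v|$ for all complex $u,v$. Hence $\|\Sigma^{1/2}h\|_{\rm op}\le C|h|$, and a net argument gives $\|\Gamma\|_{\rm op}=O_P(\sqrt{p/n})=O_P(\varepsilon/K)$. We may take $R=O(p)$, so $\kappa\sqrt n=O(n^{-1/10}\log^{3/2}n)$.

Take $D=\{E:\|E\|_{\rm op}<\varepsilon/\sqrt K\}$. These bounds, together with $\xi/\eta=O(\log n)=o(p)$, give Assumption 1(a).

For $N\in M+D$, the block $B$ is invertible and $|\lambda_N-e_1|+|\beta_N-e_1|=O(K^{-1/2})$. Hence $\operatorname{sd}(\ell_N-\ell_M)=O(K^{-1/2})$. Finally, $\ell_M=(y^0+\varepsilon)/2+t$, so $\sigma^2=(1-\varepsilon^2)/2$. Assumption 1(b) therefore holds with $\zeta=O(K^{-1/2}+\kappa\sqrt n)$, and the choice of $\eta$ gives $\zeta\sqrt{\xi/\eta}\to0$. ∎

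## References

- Amortila, P., Huang, A., Krishnamurthy, A., and Jiang, N. (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.
- Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. *Econometrica*.
- Bei, X. and Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.
- Bock, M. E., Diaconis, P., Huffer, F. W., and Perlman, M. D. (1987). Inequalities for linear combinations of gamma random variables. *Canadian Journal of Statistics*.
- Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*.
- Chaudhuri, S. and Zivot, E. (2011). A new method of projection-based inference in GMM with weakly identified nuisance parameters. *Journal of Econometrics*.
- Chirka, E. M. (1989). *Complex Analytic Sets*. Kluwer.
- Dai, B., Nachum, O., Chow, Y., Li, L., Szepesvári, C., and Schuurmans, D. (2020). CoinDICE: Off-policy confidence interval estimation. *NeurIPS*.
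- Drton, M. (2009). Likelihood ratio tests and singularities. *Annals of Statistics*.
- Feng, Y., Tang, Z., Zhang, N., and Liu, Q. (2021). Non-asymptotic confidence intervals of off-policy evaluation: Primal and dual bounds. *ICLR*.
- Fradelizi, M. and Guédon, O. (2004). The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. *Discrete & Computational Geometry*.
- Guggenberger, P., Kleibergen, F., Mavroeidis, S., and Chen, L. (2012). On the asymptotic sizes of subset Anderson–Rubin and Lagrange multiplier tests in linear instrumental variables regression. *Econometrica*.
- Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research*.
- Klartag, B. (2018). Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *Journal of Geometric Analysis*.
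- Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics*.
- Sturma, N., Drton, M., and Leung, D. (2024). Testing many constraints in possibly irregular models using incomplete U-statistics. *JRSS B*.
- Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probability Theory and Related Fields*.
- Thomas, P., Theocharous, G., and Ghavamzadeh, M. (2015). High-confidence off-policy evaluation. *AAAI*.
- Uehara, M., Imaizumi, M., Jiang, N., Kallus, N., Sun, W., and Xie, T. (2021). Finite sample analysis of minimax offline reinforcement learning. arXiv:2102.02981.
- Wasserman, L., Ramdas, A., and Balakrishnan, S. (2020). Universal inference. *PNAS*.
- Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. *Annals of Probability*.
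- Zanette, A. and Wainwright, M. J. (2022). Bellman residual orthogonalization for offline reinforcement learning. arXiv:2203.12786.
- Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*.
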